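# Stacked Spectral Gradient Descent Can Take Exponential Time in Asymmetric Matrix Factorization

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the spectral gradient method of Hsieh et al. for minimizing $f(UV^\top)$. It acts on the stacked factor $W=[U;V]$, and we use the step-size $c/\max\{1,\|W\|^2\}$ with a small fixed $c$. For smooth and strongly convex $f$, we prove that it needs $\exp(\Theta(1/\epsilon))$ iterations in the worst case to make the product $UV^\top$ $\epsilon$-stationary. Euclidean gradient descent with the same step-size rule needs $O(\epsilon^{-2})$.**

The lower bound holds in a fixed dimension, with two columns, a condition number arbitrarily close to one, and an arbitrarily small initial imbalance. The products stay bounded, while the factors grow like $k^{1/4}$ up to a logarithmic factor, which is the fastest possible. At the price of a larger condition number, the same iterates arise for an objective with a rank-two minimizer and an arbitrarily small initial sublevel set. In contrast, the factors stay bounded for every semialgebraic objective with bounded sublevel sets, under a standard descent condition.

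***Index Terms*—Low-rank factorization, spectral gradient descent, balancedness, lower bounds**

## I. Introduction

We consider the asymmetrically factorized program

$$\min_{U\in\mathbb R^{p_1\times r},\,V\in\mathbb R^{p_2\times r}} g(W):=f(UV^\top),\qquad W=\begin{bmatrix}U\\V\end{bmatrix},\tag{I.1}$$

where $f$ is smooth and convex. Hsieh et al. [1] proposed to solve (I.1) by steepest descent on $W$ in the spectral norm, and used this method to train `FastText`. In their Section V, they obtain an $O(1/k)$ guarantee by lifting (I.1) to a positive semi-definite problem.

That guarantee requires the initial sublevel set of $g$ to lie near an optimal factor. For (I.1), this requirement cannot be met from any $W_0\ne0$, since the sublevel set contains $(aU_0,V_0/a)$ for every $a>0$. Euclidean gradient descent is insensitive to this degeneracy, because it nearly conserves the imbalance $U^\top U-V^\top V$. Does a nearly balanced initialization protect the spectral method as well? If not, how much can be lost?

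We answer both questions for the step-size rule (II.2) below, which has the form recommended in [1].

- For smooth and strongly convex $f$, the factors grow at most like $k^{1/4}$, and the product becomes $\epsilon$-stationary within $\exp(O(1/\epsilon))$ iterations (Theorem 1).
- Both bounds are attained, the first up to a logarithmic factor, for $r=2$ and condition number arbitrarily close to one (Theorem 2). Thus *no polynomial rate of stationarity holds for the products*. Rebalancing after each step restores the Euclidean rate.
- Divergence requires an objective that is not semialgebraic (Theorem 3).

**Related work:** Approximate conservation of the imbalance under Euclidean descent is due to Du, Hu and Lee [2], and regularizers that enforce balance are used in [3]. Singh [4] observes that preconditioning generally destroys this conservation law. For the squared loss, Rhee, Simon and Karkada [5] report that Muon learns balanced solutions.

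The closest work is that of Kang et al. [6], who analyze a smoothed spectral flow that orthogonalizes the two factor gradients separately. For the squared loss, they prove boundedness from small initializations and leave arbitrary initializations open. Theorem 3 settles that question. We know of no earlier divergence example or superpolynomial lower bound for the stacked method.

Our construction borrows several ideas. Polar steps of constant length oscillate on quadratics [7], and period-two oscillations of normalized gradient descent can produce a slow drift [8]. In [8] the drift reduces the curvature, whereas ours increases it. Infinitely long descent paths are classical [9], and descent along a snowflake curve goes back to Whitney [10]. The proof of Theorem 3 adapts the Łojasiewicz argument of [9], with the weighted gradient familiar from the theory of critical values at infinity [11].

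## II. Background

### A. Notations

We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$ for the spectral, nuclear and Frobenius norms, and $|\cdot|$ for the Euclidean norm of a vector. Smoothness and strong convexity refer to the Frobenius norm. We set $a\vee b=\max\{a,b\}$,

$$X=UV^\top,\qquad G=\nabla f(X),\qquad B=U^\top U-V^\top V,$$

so that $\nabla g(W)=[GV;\,G^\top U]$. We measure stationarity by

$$\operatorname{res}(X)=\big(\|GX^\top\|_F^2+\|G^\top X\|_F^2\big)^{1/2}\le\|W\|\,\|\nabla g(W)\|_F. \tag{II.1}$$

This quantity does not depend on the factorization of $X$. If $X$ has $r$ singular values in $[\frac12,2]$, it is within constant factors of the norm of the Riemannian gradient on the rank-$r$ manifold. Let $n_\epsilon$ be the first $k$ with $\operatorname{res}(X_k)\le\epsilon$.

### B. The stacked iteration

If $Y=P\Sigma Q^\top$ is a compact SVD, the spectral #-operator is $[Y]^\#_\infty=\|Y\|_*PQ^\top$. Algorithm 1 is iteration (V.4) of [1], with the factor $\frac12$ absorbed into the step-size

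$$\eta_k=\frac{c}{1\vee\|W_k\|^2}.\tag{II.2}$$

For small enough $c$, this choice satisfies the step-size condition of [1, Theorem 3].

> **Algorithm 1** Stacked Spectral Gradient Descent for (I.1)
>
> **Input:** $W_0$, constant $c>0$.
> **for** $k=0,1,\dots$ **do**
> $\quad W_{k+1}=W_k-\eta_k[\nabla g(W_k)]^\#_\infty$
> **end for**

### C. Review of Euclidean methods

Every gradient of $g$ satisfies

$$U^\top\nabla_Ug=(\nabla_Vg)^\top V. \tag{II.3}$$

Consequently, the Euclidean step $W_{k+1}=W_k-\eta_k\nabla g(W_k)$ changes $B$ only at second order. The spectral step multiplies the gradient on the right by a symmetric matrix. This preserves $\operatorname{Tr}B$ to first order, but in general not $B$.

## III. Convergence Rate of Stacked Spectral Gradient Descent

We begin with the guarantees that survive without a conservation law.

**Theorem 1.** *Let $f$ be $\mu$-strongly convex and $L$-smooth, and let $\Delta=f(X_0)-\min f$. Use (II.2) with $c\le 1/\big(r(9L+\sqrt{2L\Delta})\big)$.*

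*(i) Algorithm 1 satisfies*

$$\|W_k\|^2\le\|W_0\|^2+3\sqrt{2c\Delta k},\qquad n_\epsilon\le\frac{2\Delta}{c\epsilon^2}(1\vee\|W_0\|)^4e^{8\Delta/\epsilon}.$$

*(ii) Let $Q=\|X_0\|+\sqrt{8\Delta/\mu}+\|B_0\|+2c\Delta$. Euclidean gradient descent satisfies*

$$\|W_k\|^2\le 2Q,\qquad n_\epsilon\le\frac{2\Delta}{c\epsilon^2}(1\vee2Q)^2.$$

*The same holds for Algorithm 1 if each new iterate is replaced by a factorization of the same product with $B=0$.*

*Proof.* See Section A of the supplementary material. □

## IV. Lower Bound for Stacked Spectral Gradient Descent

### A. The mechanism

We first describe the example informally. The function $\frac12\|X-I\|_F^2$ is constant on rank-two orthogonal projectors. A small perturbation creates a long, gently sloping valley among them, along which the first column of $U$ rotates.

The gradient in the second column is smaller, but the #-operator moves both columns equally far. The second column therefore oscillates with period two. The two columns of a spectral step are also orthogonal. If the oscillation is tilted slightly away from the radial direction, the first column is forced onto an outward spiral. Its norm $t$ then grows exponentially in the distance travelled, and each further unit of distance costs a factor $t^4$ more iterations.

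### B. The main result

**Theorem 2.** *There is an absolute constant $p$ with the following property. For all $\delta\in(0,\frac1{10}]$ and $c\in(0,\frac14]$, there is $C=C(\delta,c)$ such that, for every $T\ge C$, there exist $W_0\in\mathbb R^{2p\times2}$ with $\|W_0\|\le2$ and $\|B_0\|\le C/T$, and two functions on $\mathbb R^{p\times p}$:*

*(a) $f_a$ is $(1-\delta)$-strongly convex and $(1+\delta)$-smooth, with $f_a(X_0)-\min f_a\le p$.*

*(b) $f_b$ is $\frac14$-strongly convex and $11p\delta^{-2}$-smooth. Its minimizer $X^\star$ is a rank-two orthogonal projector, and $\|X-X^\star\|_F\le2\delta$ whenever $f_b(X)\le f_b(X_0)$.*

*Algorithm 1 produces the same iterates for both functions. The products $X_k$ have two singular values in $[\frac12,2]$ and do not converge. For every $k$,*

$$\|W_k\|^4\ge\frac{k\chi_k}{C},\qquad \operatorname{res}(X_k)\ge\frac{\chi_k}{C},\qquad\text{where }\chi_k=\frac{T}{(T+\log(k+1))^2}. \tag{IV.1}$$

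*Proof.* See Section B of the supplementary material. □

For fixed $T$, a single objective thus gives $\|W_k\|=\Omega(k^{1/4}/\sqrt{\log k})$. Letting $T$ vary determines the worst-case complexity.

**Corollary 1.** *Fix $\delta\in(0,\frac1{10}]$ and $c\le1/(20+2\sqrt{3p})$. Consider all $(1-\delta)$-strongly convex, $(1+\delta)$-smooth problems on $\mathbb R^{p\times p}$ with $r=2$, $\|W_0\|\le2$ and $\Delta\le p$. As $\epsilon\to0$, the worst-case value of $n_\epsilon$ is $\exp(\Theta(1/\epsilon))$ for Algorithm 1, and $O(\epsilon^{-2})$ for Euclidean gradient descent. The constants depend on $\delta$ and $c$.*

*Proof.* The upper bounds are Theorem 1. For the lower bound, take $T=1/(5C\epsilon)$. While $\log(k+1)\le T$, (IV.1) gives $\operatorname{res}(X_k)\ge1/(4CT)>\epsilon$. □

**Remark 1.** *In (a), the unconstrained minimizer has rank larger than two, so $r$ acts as a constraint, as it does in `FastText`. Part (b) shows that neither an exactly low-rank minimizer nor a small sublevel set of products prevents divergence. Our comparison with Euclidean descent concerns stationarity only; we do not claim that it finds $X^\star$ in (b).*

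**Remark 2.** *For fixed $T$, the example has $\|\nabla g(W_k)\|_F\le k^{-1/4+o(1)}$, by (B.7). The factor gradient therefore decays polynomially, while $\operatorname{res}(X_k)$ decays only logarithmically.*

## V. Boundedness for Semialgebraic Objectives

The valley in Theorem 2 winds infinitely often. Excluding such behavior rules out divergence, for any method with the usual descent property.

**Theorem 3.** *Let $f$ be continuously differentiable and semialgebraic, with bounded sublevel sets. Suppose that, for some $a>0$,*

$$g(W_k)-g(W_{k+1})\ge a\|\nabla g(W_k)\|_F\|W_{k+1}-W_k\|_F, \tag{V.1}$$

*and that $W_{k+1}=W_k$ whenever $\nabla g(W_k)=0$. Then $(W_k)$ is bounded and has finite length. The same holds for $C^1$ curves with $\frac{d}{dt}g(W)\le-a\|\nabla g\|_F\|\dot W\|_F$ and $\dot W=0$ at critical points.*

*Proof.* See Section C of the supplementary material. □

Under the assumptions of Theorem 1, Algorithm 1 satisfies (V.1) with $a=1/(2\sqrt r)$, by (A.1).

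The flow in [6] applies one increasing map, which vanishes at zero, to the singular values of both factor gradients. Keeping only the largest singular value in $\langle\nabla g,-\dot W\rangle$ gives the continuous condition with $a=1/(2r)$. Hence, for the squared loss, that flow is bounded from every initialization.

## VI. Conclusion

With the step-size (II.2), the stacked spectral method can be exponentially slower than Euclidean descent at making the product stationary, even for nearly perfectly conditioned objectives. Imbalance is the cause, since rebalancing removes the gap.

Our lower bound does not cover line search, momentum, the nuclear iteration, or separate orthogonalization of the two factors. Our initialization is balanced to any prescribed tolerance, but not exactly. It also remains open whether a quadratic objective can cause an exponential slowdown.

# Supplementary Material

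## A. Proof of Theorem 1

Let $D=[D_U;D_V]=W_k-W_{k+1}$, before any rebalancing. Put $\ell_k=\eta_k\|\nabla g(W_k)\|_*$ for the spectral step and $\ell_k=\eta_k\|\nabla g(W_k)\|_F$ for the Euclidean step. In both cases,

$$\langle\nabla g,D\rangle=\ell_k^2/\eta_k,\qquad \|D\|\le\ell_k,\qquad \|D\|_F^2\le r\ell_k^2.$$

Assume inductively that $f(X_k)\le f(X_0)$. Then $\|G\|\le\sqrt{2L\Delta}$, so $\ell_k\le cr\|G\|\|W_k\|\le\|W_k\|$. From

$$X_{k+1}-X_k=-D_UV^\top-UD_V^\top+D_UD_V^\top$$

we obtain $\|X_{k+1}-X_k\|_F\le3\sqrt r\,\ell_k\|W_k\|$. Smoothness and the bound on $c$ now give

$$f(X_k)-f(X_{k+1})\ge\frac{\ell_k^2}{\eta_k}-\frac r2\ell_k^2\big(\|G\|+9L\|W_k\|^2\big)\ge\frac{\ell_k^2}{2\eta_k}. \tag{A.1}$$

This closes the induction, and shows that $\sum_k\ell_k^2(1\vee\|W_k\|^2)\le2c\Delta$. By (II.1), each step before $n_\epsilon$ decreases $f$ by at least $c\epsilon^2/\big(2(1\vee\|W_k\|)^4\big)$. Hence

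$$n_\epsilon\le\frac{2\Delta}{c\epsilon^2}\sup_{k<n_\epsilon}(1\vee\|W_k\|)^4. \tag{A.2}$$

(i) We have $\|W_{k+1}\|^2\le\|W_k\|^2+3\ell_k\|W_k\|$, so Cauchy–Schwarz gives the growth bound. For $k<n_\epsilon$, the decrease in (A.1) is also at least $\epsilon\ell_k/(2\|W_k\|)$. Therefore $\sum_{k<n_\epsilon}\ell_k/\|W_k\|\le2\Delta/\epsilon$, and $\|W_k\|\le\|W_0\|e^{2\Delta/\epsilon}$ for $k<n_\epsilon$. Apply (A.2).

(ii) For the Euclidean step, (II.3) gives $B_{k+1}=B_k+D_U^\top D_U-D_V^\top D_V$. Thus $\|B_k\|\le\|B_0\|+2c\Delta$, which is also true under rebalancing.

Let $v$ be a top right singular vector of $U$. Then $\|X\|\ge\|U\|\,|Vv|$ and $|Vv|^2\ge\|U\|^2-\|B\|$. It follows that $\|U\|^2\le\|X\|+\|B\|$, and likewise for $V$. Strong convexity gives $\|X_k\|\le\|X_0\|+\sqrt{8\Delta/\mu}$. Hence $\|W_k\|^2\le2Q$, and (A.2) applies. □

## B. Proof of Theorem 2

We construct the iterates first, and then interpolate them by a convex function. We use two published results.

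- *Snowflake embedding* [12]. There are $m\in\mathbb N$, $A\ge1$ and $\Phi:[0,1]\to\mathbb R^m$ with $\Phi(0)=0$ and $A^{-1}|u-u'|^{1/2}\le|\Phi(u)-\Phi(u')|\le A|u-u'|^{1/2}$.
- *Interpolation* ([13] for finite families, [14] in general). Data $(X_i,f_i,G_i)$ are the values and gradients of a $\mu$-strongly convex, $(\mu+\Lambda)$-smooth function if, for all $i,j$,

$$f_j-f_i-\langle G_i,X_j-X_i\rangle-\frac\mu2\|X_j-X_i\|_F^2\ge\frac{\|G_j-G_i-\mu(X_j-X_i)\|_F^2}{2\Lambda}. \tag{B.1}$$

Set $p=m+4$ and $R=\delta/300$. We fix $\alpha=\alpha_0c\delta$, where $\alpha_0\le\frac1{100}$ is a small absolute constant. We then choose a large $K$ in Step 3, and finally a small $\gamma_0>0$. Let $T\ge8/\alpha$, and put

$$\psi(s)=\frac{T}{(T+s)^2},\qquad \gamma(s)=\gamma_0\psi(s),\qquad I(s,s')=\Big|\int_s^{s'}\psi\Big|\le1.$$

The constant $C_0$ is absolute. Other constants may depend on $\delta$ and $c$, and on $K$ after it is chosen. They never depend on $T$ or $k$, and they do not depend on $\gamma_0$ before Step 6.

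### Step 1: The valley

**Lemma 1.** *There is a smooth unit-speed curve $z(s)$, $s\ge0$, on the unit sphere of $\mathbb R^{p-1}$, with the following properties. It stays within $2R$ of a unit vector $z_c$, it satisfies $|z''|,|z'''|\le C$, and*

$$|z(s)-z(s')|\ge\tfrac13|s-s'|\ \text{ if }|s-s'|\le R,\qquad |z(s)-z(s')|^2\ge I(s,s')/C\ \text{ if }|s-s'|\ge R.$$

*Its first two coordinates traverse a circle at a speed bounded below.*

*Proof.* Let $\zeta_0(s)=\Phi(T/(T+s))$. Let $\zeta_1(s)$ be its average over $[s,s+u]$ against a fixed smooth kernel, where $u=R/(32A^4)$. Then $|\zeta_1(s)-\zeta_0(s)|\le A\sqrt{u\psi(s)}$. For $s'\ge s+R$ we have

$$I(s,s')\ge\tfrac12R\psi(s)\ge\tfrac12R\psi(s'), \tag{B.2}$$

and therefore $|\zeta_1(s)-\zeta_1(s')|\ge\sqrt{I(s,s')}/(2A)$.

The derivatives of $\zeta_1$ are bounded independently of $T$. Let $\zeta$ be a fixed positive multiple of $\zeta_1$ with $|\zeta|\le R$ and $|\zeta'|\le\frac12$. Define

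$$z=\big(R\cos\varphi,\ R\sin\varphi,\ \zeta,\ \sqrt{1-R^2-|\zeta|^2}\big),$$

with $\varphi$ increasing at the rate that makes $|z'|=1$. Then $\varphi'\in[1/(2R),1/R]$, which gives the first separation bound. The coordinates $\zeta$ give the second. Take $z_c$ to be the last basis vector. □

### Step 2: One spectral step

A *state* is a tuple $(s,t,x,y)$ with $s\ge0$, $t\ge1$, and $x,y$ near $1$. Write

$$q=t^{-2},\quad \omega=1+q^2,\quad \theta=\gamma q^2,\quad e=\gamma q/2,\quad w=z-\alpha z',$$

where $\gamma,z,z'$ are evaluated at $s$. Let $\nu\in[c/4,c]$ be the smaller root of

$$2\omega\nu=c(1+\nu)^2. \tag{B.3}$$

This root is simple, so it depends smoothly on $q$. With rows split as $\mathbb R^{p-1}\oplus\mathbb R$, define

$$U=t\begin{bmatrix}z&\frac\theta2w\\0&qx/y\end{bmatrix},\qquad V=t\begin{bmatrix}qz&0\\\frac\theta2\nu&y\end{bmatrix},\qquad X=UV^\top=\begin{bmatrix}zz^\top&e(\nu z+yw)\\0&x\end{bmatrix}.$$

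For such a block matrix $Y$, let $Y^o$ be its off-diagonal part and let $\mathcal FY=Y-2Y^o$. On $W$, the flip $\mathcal F$ acts on $U$ and $V$ separately. It is a two-sided multiplication by sign matrices, so it commutes with the relevant products and with the #-operator.

Given unknowns $\xi=(\lambda,\rho,\rho_1,\rho_2)$ in a bounded subset of the positive orthant, define the next state by

$$s^+=s+\theta\lambda,\quad t^+=t(1+\theta\rho),\quad y^+=y\frac{1+\theta\rho_1}{1+\theta\rho},\quad x^+=x(1+\theta\rho_1)(1-\theta\rho_2). \tag{B.4}$$

Let $W^+$ be its factor. We want the algorithm to move from $W$ to $\mathcal FW^+$, so we set $Z=(\mathcal FW^+-W)/(t\theta)$.

Write $O_1(u)$ for a function whose size and local Lipschitz constant in $(\xi,s,\log t,x,y)$ are at most $Cu$. Taylor's formula gives

$$Z_U=\begin{bmatrix}\rho z+\lambda z'+O_1(\theta)&-w+O_1(\theta)\\0&-qx\rho_2/y\end{bmatrix},\qquad Z_V=\begin{bmatrix}q(-\rho z+\lambda z'+O_1(\theta))&0\\-\nu+O_1(\theta)&y\rho_1\end{bmatrix}.$$

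Put $M=U^\top Z_U/t$ and $M'=Z_V^\top V/t$. Since $z$ and $z'$ are orthonormal,

$$M=\begin{bmatrix}1&0\\0&q^2\end{bmatrix}\left(\begin{bmatrix}\rho&-1\\0&-x^2\rho_2/y^2\end{bmatrix}+O_1(\gamma)\right),\qquad M'=\left(\begin{bmatrix}-\rho&-\nu y\\0&y^2\rho_1\end{bmatrix}+O_1(\gamma)\right)\begin{bmatrix}q^2&0\\0&1\end{bmatrix}.$$

We impose four conditions: the columns of $Z$ are orthogonal, they have equal norms, $\operatorname{Tr}M=\operatorname{Tr}M'$, and $\det M=\det M'$. After dividing the last by $q^2$, they read

$$\begin{aligned}
\rho+\nu y\rho_1-\alpha\lambda&=O_1(\gamma),\\
\omega(\rho^2+\lambda^2)+\nu^2-1-\alpha^2-y^2\rho_1^2-q^2x^2y^{-2}\rho_2^2&=O_1(\gamma),\\
\omega\rho-y^2\rho_1-q^2x^2y^{-2}\rho_2&=O_1(\gamma),\\
\rho\,(y^2\rho_1-x^2y^{-2}\rho_2)&=O_1(\gamma),
\end{aligned}$$

with $C^1$ right-hand sides. For $x=y=1$ and zero right-hand sides, a solution is

$$\lambda=\sqrt{(1+\alpha^2-\nu^2)/\omega},\qquad \rho=\rho_1=\rho_2=\frac{\alpha\lambda}{1+\nu}.$$

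The Jacobian there is nonsingular for every $q\in[0,1]$. Indeed, for a vector in its kernel, the last two equations force $\dot\rho=\dot\rho_1=\dot\rho_2$. The second then gives $\dot\lambda=0$, and the first gives $\dot\rho=0$.

By compactness in $q$, the implicit function theorem applies uniformly. For small $\gamma_0$ and $(x,y)$ in a fixed neighborhood of $(1,1)$, it gives an exact solution $\xi=O_1(1)$ as a function of the state. This solution satisfies

$$\tfrac12\le\lambda\le2,\qquad \tfrac\alpha2\le\rho\le2\alpha,\qquad \rho_1=\rho y^{-2}+O(\gamma),\qquad \rho_2=\rho y^2x^{-2}+O(\gamma). \tag{B.5}$$

Now define the symmetric matrix

$$S=\begin{bmatrix}M'_{21}-M_{12}&M_{11}-M'_{11}\\M_{11}-M'_{11}&M_{21}-M'_{12}\end{bmatrix}=\begin{bmatrix}1&\omega\rho\\\omega\rho&\nu y\end{bmatrix}+O_1(\gamma).$$

When the traces of $M$ and $M'$ agree, direct multiplication shows that $MS-SM'$ has zero diagonal and off-diagonal entries $\pm(\det M'-\det M)$. Hence $MS=SM'$. Moreover, $S\succ0$, because $\omega^2\rho^2\le16\alpha^2\le\nu/2$.

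### Step 3: An infinite orbit

Let $a=\log x$ and $b=\log y$, and consider the region $|a|\le4K\gamma(s)$, $|b|\le K\gamma(s)$. Take $\gamma_0$ so small that $K^2\gamma\le1$. In this region, (B.4) and (B.5) give

$$|b^+-(1-2\rho\theta)b|\le C_1\theta\gamma,\qquad |a^+-a-2\rho\theta(a-2b)|\le C_1\theta\gamma,$$

where $C_1$ does not depend on $K$. Fix $K=2C_1/\alpha$.

We have $(1-4\theta/T)\gamma(s)\le\gamma(s^+)\le\gamma(s)$. Since $T\ge8/\alpha$, the constraint on $b$ is preserved by every step. A state with $a=\pm4K\gamma(s)$ leaves the region at the next step, on the same side.

Start at $s=0$, $t=1$, $b=0$, and vary $a$ over $[-4K\gamma(0),4K\gamma(0)]$. Consider the values whose orbits first leave above, and those whose orbits first leave below. These two sets are disjoint, and each contains an endpoint. They are relatively open, by continuity and the strict exit from the boundary. By connectedness, some orbit never leaves.

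We fix this orbit and mark its matrices by tildes. Along it,

$$|x-1|+|y-1|\le C\gamma,\qquad |x^+-x|+|y^+-y|\le C\theta\gamma. \tag{B.6}$$

The iterates will be $W_k=\mathcal F^k\widetilde W_k$. In particular, $\|W_0\|\le2$ and $\|B_0\|\le C/T$, and each $X_k$ is within $C\gamma$ of a rank-two orthogonal projector.

### Step 4: The gradients

Let $\phi=\gamma\|W/t\|^2/(c\operatorname{Tr}S)$, which is $O_1(\gamma)$. We seek $G$ such that

$$\begin{bmatrix}GV\\G^\top U\end{bmatrix}=-\frac\phi tZS. \tag{B.7}$$

The matrix $Z$ is a multiple of an isometry and $S\succ0$. Thus the #-operator maps the right-hand side of (B.7) to $-(\phi/t)(\operatorname{Tr}S)Z$. Since $\|W\|\ge t\ge1$, the step of Algorithm 1 is then exactly $t\theta Z=\mathcal FW^+-W$.

To solve (B.7), rescale the columns:

$$\hat U=U\operatorname{diag}(t^{-1},t)=\begin{bmatrix}z&ew\\0&x/y\end{bmatrix},\qquad \hat V=V\operatorname{diag}(t,t^{-1})=\begin{bmatrix}z&0\\e\nu&y\end{bmatrix}.$$

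Then (B.7) is equivalent to

$$G\hat V=\Gamma_U:=-\phi Z_US\operatorname{diag}(1,q),\qquad G^\top\hat U=\Gamma_V:=-\phi Z_VS\operatorname{diag}(q,1).$$

Put $E_U=\Gamma_U-(X-I)\hat V$ and $E_V=\Gamma_V-(X-I)^\top\hat U$. The identity $MS=SM'$ gives $\hat U^\top E_U=E_V^\top\hat V$. Hence a solution is

$$G=X-I+N,\qquad N=E_U\hat V^\dagger+(\hat U^\dagger)^\top E_V^\top(I-\hat V\hat V^\dagger),$$

where $\dagger$ denotes the pseudoinverse.

We now estimate $N$. With $u=\nu z+yw$, direct computation gives

$$(X-I)\hat V=\begin{bmatrix}e^2\nu u&eyu\\(x-1)e\nu&(x-1)y\end{bmatrix},\qquad (X-I)^\top\hat U=\begin{bmatrix}0&e\alpha z'\\e(\nu+y)&e^2w^\top u+(x-1)x/y\end{bmatrix}.$$

Thus $N=O_1(\gamma)+(x-1)O_1(1)$. By (B.6),

$$\|\widetilde N_k\|_F\le C\gamma(s_k),\quad \|\widetilde N_{k+1}-\widetilde N_k\|_F\le C\gamma(s_k)(s_{k+1}-s_k),\quad \|\widetilde X_{k+1}-\widetilde X_k\|_F\le C(s_{k+1}-s_k). \tag{B.8}$$

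The off-diagonal part needs a finer bound. Along the orbit, $\|W/t\|^2=\omega+O(\gamma)$. By (B.3),

$$\phi q\nu=(1+\nu)e\,(1+O(\gamma)),\qquad \phi q\le5e/c.$$

Up to errors $O(\gamma e)$, the off-diagonal blocks of $\Gamma_U$ and $\Gamma_V$ are:

| | upper right | lower left |
|---|---|---|
| $\Gamma_U$ | $\phi q\,[\nu w-\omega\rho(\rho z+\lambda z')]$ | $\phi q\,\omega\rho^2$ |
| $\Gamma_V$ | $\phi q\,\omega\rho(\rho z-\lambda z')$ | $\phi q\,(\nu-\omega\rho^2)$ |

Their leading terms are $(1+\nu)ez$ in the upper right of $\Gamma_U$ and $(1+\nu)e$ in the lower left of $\Gamma_V$. These cancel the leading terms of $(X-I)\hat V$ and $(X-I)^\top\hat U$. Every remaining off-diagonal term is either $O(\gamma e)$ or an absolute multiple of at most $\alpha e/c$.

Finally, $\hat U^\dagger$ and $\hat V^\dagger$ have norm at most $2$ and off-diagonal parts $O(e)$, while $E_U,E_V=O(\gamma)$. Therefore

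$$\|\widetilde N_k^o\|_F\le\beta e_k,\qquad \beta=C_0\alpha/c+C\gamma_0. \tag{B.9}$$

### Step 5: Interpolation

Set $N_k=\mathcal F^k\widetilde N_k$, $h_0=0$ and $h_{k+1}=h_k+\langle\widetilde N_k,\widetilde X_{k+1}-\widetilde X_k\rangle$. We claim that, for all $j,k$ and $d=\|X_j-X_k\|_F$,

$$\|N_j-N_k\|_F\le\tfrac\delta8d,\qquad |h_j-h_k-\langle N_k,X_j-X_k\rangle|\le\tfrac\delta8d^2. \tag{B.10}$$

The upper left blocks show that $d\ge|z(s_j)-z(s_k)|$. Let $\tau=|s_j-s_k|$.

*Case 1: $\tau\ge R$.* Write $I=I(s_j,s_k)$. By (B.2) and (B.8), each of $\|N_j\|_F$, $\|N_k\|_F$ and $|h_j-h_k|$ is at most $C\gamma_0I$. Lemma 1 and $I\le1$ give $I\le Cd^2$ and $I\le Cd$. Thus (B.10) holds with $C\gamma_0$ in place of $\delta/8$.

*Case 2: $\tau<R$ and $j-k$ is even.* Applying $\mathcal F^k$ reduces the claim to the matrices with tildes. By (B.8), the two left-hand sides are at most $C\gamma_0\tau$ and $C\gamma_0\tau^2$. For the second bound, write the expression, up to sign, as the sum of $\langle\widetilde N_i-\widetilde N_k,\widetilde X_{i+1}-\widetilde X_i\rangle$ over the steps between $k$ and $j$. Since $\tau\le3d$, the constant is again $C\gamma_0$.

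*Case 3: $\tau<R$ and $j-k$ is odd.* The upper right block of each $\widetilde X_i$ has norm at most $2e_i$, and inner product at least $e_i/2$ with $z_c$. The flip reverses one of the two blocks, so $d\ge(e_j+e_k)/2$. Compared with Case 2, the left-hand sides increase by at most

$$2\|\widetilde N_j^o\|_F\le4\beta d\qquad\text{and}\qquad2|\langle\widetilde N_k^o,\widetilde X_j^o\rangle|\le4\beta e_je_k\le4\beta d^2.$$

By (B.9), choosing first $\alpha_0$ and then $\gamma_0$ small proves (B.10).

*The function $f_a$.* Use the data

$$f_k=\tfrac12\|X_k-I\|_F^2+h_k,\qquad G_k=X_k-I+N_k,$$

with $\mu=1-\delta$ and $\Lambda=2\delta$. By (B.10), the left-hand side of (B.1) is at least $\frac38\delta d^2$, and the right-hand side is at most $\frac{81}{256}\delta d^2$. This gives $f_a$. Also, $f_a(X_0)-\min f_a\le\|G_0\|_F^2/(2\mu)\le p$.

*The function $f_b$.* Choose a unit vector $z_\star$ with $\|z_\star z_\star^\top-z_cz_c^\top\|_F=\delta$. Add to the same data the point $X^\star=\operatorname{diag}(z_\star z_\star^\top,1)$, with gradient $0$ and value $(p-2)/2-\delta^2/4$. Take $\mu=\frac14$ and $\Lambda=10p/\delta^2$. Pairs of iterates satisfy (B.1) by (B.10).

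For small $\gamma_0$, we have $d_k:=\|X_k-X^\star\|_F\in[0.98\delta,1.02\delta]$ and $f_k=(p-2)/2+O(\gamma_0)$. For the two ordered pairs formed by $X_k$ and $X^\star$, the left-hand sides of (B.1) are

$$\tfrac38d_k^2-\tfrac14\delta^2+O(\gamma_0)\qquad\text{and}\qquad\tfrac14\delta^2-\tfrac18d_k^2+O(\gamma_0).$$

Both are at least $\delta^2/10$, while the right-hand sides are at most $2p/(2\Lambda)=\delta^2/10$. This gives $f_b$. Since $f_b(X_0)-f_b(X^\star)\le\delta^2/2$, strong convexity gives the claim about the sublevel set.

Both functions have gradient $G_k$ at $X_k$. By (B.7) and equivariance under $\mathcal F$, Algorithm 1 generates $(W_k)$ for each of them.

### Step 6: The rates

By (B.4) and (B.5),

$$2\alpha\gamma(s_k)\le t_{k+1}^4-t_k^4\le1,\qquad \frac\alpha8s_k\le\log t_k\le4\alpha s_k.$$

Hence $s_k\le(2/\alpha)\log(k+1)$, and so $\gamma(s_k)\ge\chi_k/C$. Since $\chi_k$ is decreasing, summation gives $\|W_k\|^4\ge t_k^4\ge k\chi_k/C$.

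The upper left block of $\Gamma_U$ has component $-\phi(\lambda+\alpha\omega\rho+O(\gamma))$ along $z'$, and $\phi\ge\gamma$. Since the singular values of $\hat U$ are at least $\frac12$,

$$\operatorname{res}(X_k)\ge\|\Gamma_U\hat U^\top\|_F\ge\gamma(s_k)/6\ge\chi_k/C.$$

Finally, $t_k\to\infty$, so $s_k\to\infty$ with increments tending to zero. The first two coordinates of $z(s_k)$ therefore keep traversing a circle, and $X_k$ does not converge. □

## C. Proof of Theorem 3

Subtract a constant so that $g(W_k)\downarrow0$. If some $g(W_k)=0$, the sequence is constant from then on. Otherwise, for small $v>0$, define the semialgebraic function

$$\Psi(v)=\inf\{(1+\|W\|_F)\|\nabla g(W)\|_F:\ g(W)=v\}.$$

We claim that $\Psi(v)\ge c_1v^{1-b}$ near zero, for some $c_1>0$ and $b\in(0,1)$.

Semialgebraic selection [15] gives a semialgebraic curve $W(v)$ with $g(W(v))=v$ that attains this infimum to within $v$. Near zero, the curve has a convergent Puiseux expansion. Differentiation gives $\langle\nabla g,W'\rangle=1$.

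If the curve is bounded, then $\|W'\|_F\le Cv^{b-1}$ for some $b\in(0,1)$. Hence $\|\nabla g\|_F\ge v^{1-b}/C$.

Otherwise, there are $m>0$, $b\in(0,1)$ and $W_\infty=[U_\infty;V_\infty]\ne0$ such that

$$W=v^{-m}(W_\infty+O(v^b)),\qquad W'=-mv^{-m-1}(W_\infty+O(v^b)).$$

The products $UV^\top$ are bounded, so $U_\infty V_\infty^\top=0$. Let $\Pi$ be the orthogonal projector onto the row space of $U_\infty$, and let $J=2\Pi-I$. Then

$$Y:=[UJ;\,-VJ]=v^{-m}(W_\infty+O(v^b)),$$

and $\langle\nabla g,Y\rangle=0$ by (II.3). Consequently,

$$1=\big\langle\nabla g,\,W'+\tfrac mvY\big\rangle\le Cv^{b-1}\|W\|_F\|\nabla g\|_F.$$

In both cases $\Psi(v)+v\ge v^{1-b}/C$, which proves the claim.

For large $k$, concavity of $v^b$, condition (V.1) and the claim give

$$g(W_k)^b-g(W_{k+1})^b\ge abc_1\frac{\|W_{k+1}-W_k\|_F}{1+\|W_k\|_F}.$$

The ratios on the right are therefore summable. They bound the increments of $\log(1+\|W_k\|_F)$, so $(W_k)$ is bounded, and then its length is finite. For curves, the same argument applies to $\frac{d}{dt}g(W)^b$. □
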